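# Pointwise density estimation based on repulsive data, with concentration inequalities valid in every external potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density at a point from one-dimensional biased data whose points repel each other through a convex pair interaction. The main tool is a pair of concentration inequalities that hold at every scale and require nothing of the external potential. For biasing functions of bounded variation that stay away from zero, they show that wavelet estimators keep the rate of independent data. For Lipschitz biasing functions, long-range repulsion improves the rate. With pointwise smoothness $\nu$, a $\beta$-ensemble gives $n^{-\nu/(\nu+1)}$ in place of $n^{-\nu/(2\nu+1)}$, and Riesz gases give the rates in between. For $C^2$ biasing functions we prove that these rates are minimax and find the exact logarithmic price of adaptation to smoothness. We also prove a local law and rigidity for $\beta$-ensembles on an interval, for every $\beta>0$ and every Hölder potential.

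**Keywords:** Pointwise density estimation; Biased data; Repulsion; $\beta$-ensembles; Rigidity; Wavelets

## 1 Introduction

Observations are often biased, and they often avoid one another, as eigenvalues and charged particles do. We study data with both features. Let $Y_1,\dots,Y_n$ $(n\ge2)$ have the common density
$$g(y)=\frac{\omega(y)f(y)}{\mu},\qquad y\in[0,1].\tag{1}$$
Here the biasing function $\omega$ is known, the density $f$ is not, and $\mu=\int\omega f$. The goal is to estimate $f(y)$.

For independent data, Efromovich [14] and Chesneau [11] studied the global risk in this model. The benchmark pointwise rate over $B^s_{r,q}$ is $n^{-\nu/(2\nu+1)}$ with $\nu=s-1/r$; see Cai [9]. Guo and Kou [15] asked whether negative dependence preserves this rate, and stated that it does under negative association. They split the wavelet into two monotone functions. These are not compactly supported, so the moment bound (12) of [15] does not follow, and we use none of its results. Bardenet and Hardy [2] showed that repulsion can speed up numerical integration. This suggests a stronger question: how much can be gained from negative dependence?

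An answer needs fluctuation bounds at small scales that are uniform in an unknown, rough potential. For $\beta$-ensembles, small-scale bounds are known when the potential is analytic or several times differentiable and the equilibrium measure is nondegenerate [5, 6, 22]. Boursier [7] treated the Riesz gas on the circle. For general potentials, the concentration results that we know of concern the global scale [21], except in the determinantal case $\beta=2$ [8].

We prove such bounds for every potential. The idea is to merge two samples and deal their points out alternately. The potential cancels, and the interaction energy drops by an explicit amount. From this we obtain minimax and adaptive rates for model (1), as well as rigidity for $\beta$-ensembles. Our hypothesis is repulsion, and we claim no implication between it and negative association.

### 1.1 Repulsive samples and wavelets

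**Definition 1.1** Let $W\in C^2(0,\infty)$ satisfy $W''\ge0$ and $W'(\ell)\to0$ as $\ell\to\infty$. We call $Y=(Y_1,\dots,Y_n)$ a *repulsive sample with interaction $W$* if its joint density is
$$\pi(x)=\frac1Z\,e^{-\mathcal H(x)}\prod_{i=1}^na(x_i),\qquad \mathcal H(x)=\sum_{i<j}W(|x_i-x_j|),$$
for some Borel function $a:\mathbb R\to[0,\infty)$ with $0<Z<\infty$.

The function $-\ln a$ is the external potential. Both $a$ and $W$ may depend on $n$. For a fixed $\beta>0$, the main examples are
$$W_1=0,\qquad W_\gamma(\ell)=\beta(n\ell)^{\gamma-2}\quad(1<\gamma<2),\qquad W_2(\ell)=-\beta\ln\ell .$$
They give independent data, long-range Riesz gases and $\beta$-ensembles. We say that a sample has *order $\gamma$* if $W''\ge W_\gamma''$. Every repulsive sample has order $1$.

We need the following discrete Prékopa–Leindler inequality, in which rounding is coordinatewise.

**Lemma 1.1** ([16, 19]) *If $F_1,\dots,F_4:\mathbb Z^M\to[0,\infty)$ satisfy*
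$$F_1(k)F_2(k')\le F_3\big(\lfloor\tfrac{k+k'}2\rfloor\big)F_4\big(\lceil\tfrac{k+k'}2\rceil\big)\quad\text{for all }k,k',$$
*then $(\sum F_1)(\sum F_2)\le(\sum F_3)(\sum F_4)$.*

Let $\varphi,\psi\in C^m$, $m\ge2$, be a compactly supported Daubechies scaling function and wavelet. Put $\varphi_{j,k}=2^{j/2}\varphi(2^j\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, and let $\alpha_{j,k}=\int f\varphi_{j,k}$ and $d_{j,k}=\int f\psi_{j,k}$. Throughout,
$$1\le r,q\le\infty,\qquad 1/r<s<m,\qquad \nu=s-1/r,\qquad 1\le p<\infty .$$
Let $\mathcal F$ be the set of continuous densities supported in $[0,1]$ whose norms in $B^s_{r,q}(\mathbb R)$ and $L^\infty$ are at most $H$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on fixed parameters, and $A\sim B$ if also $B\lesssim A$. The next facts are standard.

**Lemma 1.2** ([17]) *For $f\in\mathcal F$ we have $|d_{j,k}|\lesssim2^{-j(\nu+1/2)}$, and the wavelet series of $f$ converges uniformly. For fixed $\chi\in C_c^\infty$, we have $\|\chi((\cdot-y)/h)\|_{B^s_{r,q}}\lesssim h^{-\nu}$ for $y\in\mathbb R$ and $0<h\le1$.*

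### 1.2 Wavelet estimators and theorems

As in [11, 15], put
$$\hat\mu=\Big[\frac1n\sum_{i}\frac1{\omega(Y_i)}\Big]^{-1},\qquad\hat\alpha_{j,k}=\frac{\hat\mu}n\sum_i\frac{\varphi_{j,k}(Y_i)}{\omega(Y_i)},\qquad\hat d_{j,k}=\frac{\hat\mu}n\sum_i\frac{\psi_{j,k}(Y_i)}{\omega(Y_i)} .$$
The linear and nonlinear estimators are
$$\hat f^{\rm lin}=\sum_k\hat\alpha_{j_0,k}\varphi_{j_0,k},\qquad \hat f^{\rm non}=\sum_k\hat\alpha_{0,k}\varphi_{0,k}+\sum_{j=0}^{j_1}\sum_k\hat d_{j,k}I_{\{|\hat d_{j,k}|\ge t_j\}}\psi_{j,k}.$$
Here $2^{j_1}\sim n/\ln n$, and the threshold depends on the level:
$$t_j=\kappa\,2^{-j/2}\delta_j\sqrt{\ln n},\qquad \delta_j=(2^j/n)^{\gamma/2}.$$

Both estimators are built from sums $S(\xi)=\sum_i\xi(Y_i)$. The first theorem controls such sums. We write $\mathrm{TV}$ for total variation on $\mathbb R$.

**Theorem 1** *Let $Y$ be any repulsive sample, and let $t\ge1$.*

(i) *If $\xi$ has compact support and bounded variation, then*
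$$\mathbb P\Big\{|S(\xi)-\mathbb ES(\xi)|>\sqrt{t\,\mathrm{TV}(\xi)\,\mathbb ES(|\xi|)}+t\,\mathrm{TV}(\xi)\Big\}\le4e^{-t}.\tag2$$

(ii) *Let $\xi$ be supported in an interval of length $h$ and have Lipschitz constant at most $1/h$. If $K_h:=h^2\inf_{0<\ell\le h}W''(\ell)>0$, then*
$$\mathbb P\Big\{|S(\xi)-\mathbb ES(\xi)|>2+15\sqrt{t/K_h}\Big\}\le4e^{-t}.\tag3$$

*Remark 1* For a $\beta$-ensemble, $K_h=\beta$. The fluctuations in (3) are then bounded uniformly in $n$, the scale, the location and the potential.

**Theorem 2** *Let $Y$ be a repulsive sample of order $\gamma\in[1,2]$ with marginal (1), where $f\in\mathcal F$ and $\omega\sim1$. Let $\omega$ have bounded variation if $\gamma=1$, and be Lipschitz if $\gamma>1$. With $2^{j_0}\sim n^{\gamma/(2\nu+\gamma)}$,*
$$\mathbb E|\hat f^{\rm lin}(y)-f(y)|^p\lesssim n^{-\frac{\gamma\nu p}{2\nu+\gamma}}.\tag4$$
*For a sufficiently large $\kappa$ that does not depend on $s,r,q$,*
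$$\mathbb E|\hat f^{\rm non}(y)-f(y)|^p\lesssim\Big(\frac{\ln n}{n^\gamma}\Big)^{\frac{\nu p}{2\nu+\gamma}}.\tag5$$
*Both bounds are uniform in $y$, $f$, $a$ and $W$.*

**Theorem 3** *Let $\gamma\in[1,2]$, $y\in(0,1)$, and let $\omega\in C^2[0,1]$ be positive. Let $f_0\in C^\infty(\mathbb R)$ be a density supported in $[0,1]$, with $f_0(y)>0$ and with $B^s_{r,q}$ and $L^\infty$ norms less than $H$. Let suprema run over repulsive samples with interaction $W_\gamma$ and marginal (1). For large $n$, every estimator $\hat f_n$ satisfies*
$$\sup_{f\in\mathcal F}\mathbb E|\hat f_n(y)-f(y)|^p\gtrsim n^{-\frac{\gamma\nu p}{2\nu+\gamma}}.\tag6$$
*If, in addition, $\sup_{f=f_0}\mathbb E|\hat f_n(y)-f_0(y)|^p\lesssim n^{-bp}$ for some $b>\gamma\nu/(2\nu+\gamma)$, then for large $n$*
$$\sup_{f\in\mathcal F}\mathbb E|\hat f_n(y)-f(y)|^p\gtrsim\Big(\frac{\ln n}{n^\gamma}\Big)^{\frac{\nu p}{2\nu+\gamma}}.\tag7$$

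*Remark 2* The case $\gamma=1$ gives, for all repulsive samples, the rates sought in [15], with a smaller logarithmic factor and without monotonicity of $\omega$. For $\gamma=2$ the error is of order $n^{-\nu/(\nu+1)}$, which is below $n^{-1/2}$ when $\nu>1$. By (7), an estimator that is optimal up to logarithms on a smoother ball containing $f_0$ must pay the logarithm in (5). Lemma 2.5 shows that every $f\in\mathcal F$ occurs for each $W_\gamma$.

The last theorem concerns $\beta$-ensembles. Let $N(x)=\#\{i:Y_i\le x\}$. For $V\in C[0,1]$, the equilibrium measure $m_V$ is the probability measure $\varrho$ on $[0,1]$ minimizing $-\iint\ln|x-x'|\,d\varrho\,d\varrho+2\int V\,d\varrho$.

**Theorem 4** *Let $W=W_2$ with any $\beta>0$, and let $B>0$.*

(i) *Suppose that the density of $Y_1$ is supported in $[0,1]$ and bounded by $n^A$. Then, with probability at least $1-n^{-B}$,*
$$\sup_x|N(x)-\mathbb EN(x)|\le C(A,B,\beta)\ln n.\tag8$$

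(ii) *Let $a=e^{-\beta nV}I_{[0,1]}$ with $V$ Hölder continuous. Then (i) applies. Moreover, for some $C=C(B,\beta,V)$, with probability at least $1-n^{-B}$,*
$$\Big|S(\xi)-n\int\xi\,dm_V\Big|\le C\ln n,\qquad\sup_x|N(x)-n\,m_V(-\infty,x]|\le C\ln^2n.\tag9$$
*The first bound holds simultaneously for all $h\ge1/n$ and all $\xi\in C^2$ supported in an interval of length $h$ with $|\xi''|\le h^{-2}$.*

(iii) *In (ii), suppose that $m_V$ has the density (1), with $f\in\mathcal F$ and a positive $\omega\in C^2[0,1]$. With $2^{j_0}\sim(n/\ln n)^{1/(\nu+1)}$, we have $\mathbb E|\hat f^{\rm lin}(y)-f(y)|^p\lesssim(\ln n/n)^{\nu p/(\nu+1)}$.*

*Remark 3* The order $\ln n$ in (8) is already the true one for the Gaussian unitary ensemble [12]. Theorem 4 assumes no convexity or differentiability of $V$, and allows $m_V$ to have many cuts or critical points.

## 2 Auxiliary lemmas

We identify a sample with an $n$-point subset $x$ of $\mathbb R$. Let $N_x(v)$ count its points in $(-\infty,v]$, and put $N_x(u,v]=N_x(v)-N_x(u)$.

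Given two such sets $x,x'$, list their $2n$ points in increasing order, with repetition. Let $x^o$ consist of the entries in odd positions, and $x^e$ of those in even positions. A common point of $x$ and $x'$ goes to both, so these are again $n$-point sets. They satisfy
$$N_{x^o}=\Big\lceil\frac{N_x+N_{x'}}2\Big\rceil,\qquad N_{x^e}=\Big\lfloor\frac{N_x+N_{x'}}2\Big\rfloor.\tag{10}$$
This operation is known to increase products of minors of totally nonnegative matrices [25]. We need the exact gain.

**Lemma 2.1** *We have $\mathcal H(x)+\mathcal H(x')-\mathcal H(x^o)-\mathcal H(x^e)=c(x,x')$, where*
$$c(x,x'):=\iint_{u<v}W''(v-u)\Big\lfloor\frac{(N_x(u,v]-N_{x'}(u,v])^2}4\Big\rfloor\,du\,dv .$$

*Proof* Let $z_i$ be the points lying in exactly one of $x,x'$. Put $\sigma_i=1$ if $z_i\in x$, and $\sigma_i=-1$ otherwise. Define $\sigma'_i$ in the same way from $x^o$. Let $b_{ij}=\sigma_i\sigma_j-\sigma_i'\sigma_j'$ and $\ell_{ij}=|z_i-z_j|$. Both sign vectors sum to zero, so $\sum_{i<j}b_{ij}=0$.

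The indicator that $z_i$ and $z_j$ lie in the same one of $x,x'$ is $(1+\sigma_i\sigma_j)/2$. Terms involving common points cancel. Hence the energy difference equals $\frac12\sum_{i<j}b_{ij}W(\ell_{ij})$.

Put $D=N_x(u,v]-N_{x'}(u,v]$ and $D'=N_{x^o}(u,v]-N_{x^e}(u,v]$. By (10), $|D'|\le1$ and $D'\equiv D \pmod 2$. Therefore
$$\lfloor D^2/4\rfloor=\tfrac14(D^2-D'^2)=\tfrac12\sum_{i<j}b_{ij}I_{\{z_i,z_j\in(u,v]\}}.$$
For $v-u=\ell$, the last indicator has integral $(\ell-\ell_{ij})_+$ in $u$. For large $R$,
$$\int_0^RW''(\ell)(\ell-\ell_{ij})_+\,d\ell=W(\ell_{ij})-\ell_{ij}W'(R)+RW'(R)-W(R).$$
Multiply by $b_{ij}/2$ and sum. The last two terms cancel, and $W'(R)\to0$. $\square$

Baslingker and Krishnapur [3] applied Lemma 1.1 to the positions of particles in discrete gases, under convexity assumptions on the potential. We apply it to counting functions, for which the potential cancels.

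**Lemma 2.2** *For any repulsive sample and any Borel families $\mathcal A,\mathcal B$ of $n$-point sets,*
$$\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\le\exp\Big(-\inf_{x\in\mathcal A,\,x'\in\mathcal B}c(x,x')\Big).$$

*Proof* Call the infimum $c_0$. Let $b$ be the standard normal density and $\tilde\pi(x)=\pi(x)/\prod_ib(x_i)$. The pairs $(x,x')$ and $(x^o,x^e)$ have the same points, so their one-point factors agree. By Lemma 2.1,
$$\tilde\pi(x)\tilde\pi(x')\le e^{-c_0}\tilde\pi(x^e)\tilde\pi(x^o)\qquad(x\in\mathcal A,\ x'\in\mathcal B).$$
Fix distinct points $z_1,\dots,z_M$, and encode each $n$-point subset $x$ by $(N_x(z_l))_{l\le M}\in\mathbb Z^M$. Extend functions by zero to all other vectors. Then (10) and Lemma 1.1 give
$$\Big(\sum_{x\in\mathcal A}\tilde\pi(x)\Big)\Big(\sum_{x\in\mathcal B}\tilde\pi(x)\Big)\le e^{-c_0}\Big(\sum_x\tilde\pi(x)\Big)^2,$$
where $x$ runs over the $n$-point subsets of $\{z_1,\dots,z_M\}$.

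Now draw the $z_l$ independently from $b$. After division by $\binom Mn$, the three sums are $U$-statistics with integrable kernels. By the strong law for $U$-statistics, they converge to $\mathbb P(\mathcal A)$, $\mathbb P(\mathcal B)$ and $1$ as $M\to\infty$. $\square$

**Lemma 2.3** *Let $L(x)=\iint_{u<v}\theta(u,v)N_x(u,v]\,du\,dv$, and suppose that*
$$A_1=\iint_{u<v}|\theta|<\infty,\qquad 0<A_2=\iint_{u<v}\frac{\theta(u,v)^2}{W''(v-u)}<\infty,$$
*with $0/0=0$. Then $\mathbb P\{|L(Y)-\mathbb EL(Y)|>2A_1+10\sqrt{A_2t}\}\le4e^{-t}$ for $t\ge1$.*

*Proof* Every integer $D$ satisfies $|D|\le1+2\lfloor D^2/4\rfloor^{1/2}$. The Cauchy–Schwarz inequality then gives
$$|L(x)-L(x')|\le A_1+2\sqrt{A_2\,c(x,x')}.$$
Let $M$ be a median of $L(Y)$. Apply Lemma 2.2 to $\{L\le M\}$ and $\{L\ge M+A_1+2\sqrt{A_2t}\}$, and likewise to $-L$. We get
$$\mathbb P\{|L(Y)-M|\ge A_1+2\sqrt{A_2t}\}\le4e^{-t}\qquad(t>0).$$
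Integration gives $|\mathbb EL(Y)-M|\le A_1+8\sqrt{A_2}$, and the claim follows. $\square$

The next proof uses a reflection of height functions, in the spirit of Sheffield's cluster swapping [24].

**Lemma 2.4** *For any repulsive sample and any compactly supported $\xi$ of bounded variation,*
$$\operatorname{Var}S(\xi)\le\tfrac12\mathrm{TV}(\xi)\,\mathbb ES(|\xi|).$$

*Proof* Let $Y'$ be an independent copy of $Y$, and condition on the merged list $z_1<\dots<z_{2n}$. Put $\sigma_l=1$ if $z_l\in Y$, and $\sigma_l=-1$ otherwise. Then $N_Y-N_{Y'}$ equals $D_l=\sigma_1+\dots+\sigma_l$ on the gap following $z_l$. We join the two unbounded gaps, where it equals $0$, and read indices modulo $2n$.

By Lemma 2.1, the conditional probability of $\sigma$ is proportional to $e^{-c(Y,Y')}$. Equal or adjacent gaps contribute nothing to $c$, and the parity of $D_l-D_{l'}$ does not depend on $\sigma$. So this probability is proportional to
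$$\exp\Big(-\sum_{l<l'}J_{ll'}(D_l-D_{l'})^2\Big)$$
with constants $0\le J_{ll'}<\infty$.

Condition further on $\sigma_i=1$, and put $k_l=D_l-D_{i-1}$. Then $k$ ranges over the functions on the cycle with steps $\pm1$, $k_{i-1}=0$ and $k_i=1$. Given $|k|$, it remains to choose one sign on each maximal arc where $k\ne0$. The weight of a choice is proportional to $\exp(2\sum J_{ll'}k_lk_{l'})$. This is a ferromagnetic Ising model without field, conditioned on a plus sign for the arc containing $i$. Pair correlations in such a model are nonnegative by Griffiths' first inequality, so the conditional mean of $k_l$ is at least $0$. The same argument applies to $1-k$, which vanishes at $i$ and equals $1$ at $i-1$. Thus
$$\big|\mathbb E[k_l-\tfrac12\mid z,\sigma_i=1]\big|\le\tfrac12 .$$

Cyclic summation by parts gives
$$\Sigma:=\sum_l\sigma_l\xi(z_l)=\sum_l(k_l-\tfrac12)\big(\xi(z_l)-\xi(z_{l+1})\big).$$
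Since $\xi$ has compact support, the absolute values of these increments sum to at most $\mathrm{TV}(\xi)$. By the symmetry $\sigma\mapsto-\sigma$, we get $|\mathbb E[\sigma_i\Sigma\mid z]|\le\mathrm{TV}(\xi)/2$. Therefore
$$2\operatorname{Var}S(\xi)=\mathbb E\Sigma^2=\mathbb E\sum_i\xi(z_i)\,\mathbb E[\sigma_i\Sigma\mid z]\le\mathrm{TV}(\xi)\,\mathbb ES(|\xi|).\qquad\square$$

The following existence result is an instance of the inverse problem of Chayes, Chayes and Lieb [10]. We include a short proof.

**Lemma 2.5** *Let $\gamma\in[1,2]$. Every bounded density $g$ on $[0,1]$ is the marginal of a repulsive sample with interaction $W_\gamma$ and $\int|\ln a|\,g<\infty$.*

*Proof* On $\{v\in L^1(g):\int vg=0\}$, consider the convex functional
$$Z(v)=\int e^{\sum_iv(x_i)-\mathcal H(x)}\prod_ig(x_i)\,dx .$$
The function $W_\gamma$ is nonnegative and integrable on $(0,1]$. Hence $Z(0)\le1$, and Jensen's inequality in $x_2,\dots,x_n$ gives $Z(v)\ge c_n\int e^vg$ with $c_n>0$.

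A minimizing sequence is therefore bounded in $L^1(g)$ and has uniformly integrable positive parts. By Komlós' theorem, the Cesàro means of a subsequence converge almost everywhere to some $v\in L^1(g)$. By convexity these means are still minimizing. Fatou's lemma gives $Z(v)\le\inf Z$ and $\int vg\ge0$. After subtracting $\int vg$, we have a minimizer $v$.

Put $a=ge^v$. Differentiating $Z$ in a bounded direction $\xi$ with $\int\xi g=0$ gives $\mathbb ES(\xi)=0$. So the marginal is $g$. $\square$

We now take $y,\omega,f_0$ as in Theorem 3. Fix a smooth $\chi\ge0$, supported in $[-1,1]$, with $\chi(0)=1$. For small $h$ and $|\varepsilon|$, put
$$\zeta_h(x)=\chi\Big(\frac{x-y}h\Big)-b_h\,\chi\Big(\frac{x-y}h-2\Big),\qquad f_\varepsilon=\frac{f_0+\varepsilon\zeta_h}{1+\varepsilon\int\zeta_h},$$
where $b_h\sim1$ is chosen so that $\int\omega\zeta_h=0$. The biased density of $f_\varepsilon$ is $g_\varepsilon=\omega(f_0+\varepsilon\zeta_h)/\int\omega f_0$, which is affine in $\varepsilon$. Let $P_\varepsilon$ and $a_\varepsilon$ be the law and weight that Lemma 2.5 gives for $g_\varepsilon$. Let $\mathcal K$ denote Kullback–Leibler divergence.

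**Lemma 2.6** *If $h$ and $|\varepsilon|$ are small and $nh\ge\ln(1/h)$, then $\mathcal K(P_\varepsilon\|P_0)\lesssim\varepsilon^2(nh)^\gamma$.*

*Proof* We combine Csiszár's projection identity [13] with a change of variables as in Johansson [18]. Let $J=[y-h,y+3h]$. Let $T_\varepsilon$ be the increasing map that carries $g_0$ to $g_\varepsilon$ and is the identity outside $J$. In the variable $(x-y)/h$, these densities are uniformly bounded below and bounded in $C^2$ near $J$. The implicit function theorem gives
$$T_\varepsilon'\sim1,\qquad|\partial_\varepsilon^kT_\varepsilon|\lesssim h,\qquad|\partial_\varepsilon^kT_\varepsilon'|\lesssim1\qquad(k=1,2).\tag{11}$$

Let $Y$ have law $P_0$, and let $Q_\varepsilon$ be the law of $T_\varepsilon Y=(T_\varepsilon Y_i)_i$. Since $g_\varepsilon\sim g_0$, the function $\ln(dP_\varepsilon/dP_0)$ is a sum of integrable functions of one coordinate. It therefore has the same mean under $P_\varepsilon$ and $Q_\varepsilon$, and
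$$\mathcal K(Q_\varepsilon\|P_0)=\mathcal K(Q_\varepsilon\|P_\varepsilon)+\mathcal K(P_\varepsilon\|P_0)\ge\mathcal K(P_\varepsilon\|P_0).$$
Put $\Gamma(\varepsilon)=\mathcal H(T_\varepsilon Y)-\sum_i\ln T_\varepsilon'(Y_i)$. It is integrable by (11) and the pair count below, applied on $[0,1]$. Changing variables gives
$$\mathcal K(Q_\varepsilon\|P_0)=\mathbb E[\Gamma(\varepsilon)-\Gamma(0)]+n\int(g_0-g_\varepsilon)\ln a_0 .$$
The last term is odd in $\varepsilon$. Adding the nonnegative quantity $\mathcal K(Q_{-\varepsilon}\|P_0)$ removes it, so
$$\mathcal K(P_\varepsilon\|P_0)\le\varepsilon^2\,\mathbb E\sup_{|e|\le|\varepsilon|}|\Gamma''(e)|.$$
By (11), the Jacobian terms contribute $O(nh)$ to this expectation. This settles $\gamma=1$. For $\gamma>1$, put $J'=[y-6h,y+6h]$ and write $N(I)$ for the number of points in $I$.

• *An upper bound for pairs inside $J'$.* By (11), a pair at distance $\ell$ contributes $O((n\ell)^{\gamma-2})$. For an interval $I$, Lemma 2.4 gives $\operatorname{Var}N(I)\le\mathbb EN(I)$, that is,
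$$\mathbb E[N(I)(N(I)-1)]\le(\mathbb EN(I))^2\lesssim(n|I|)^2 .$$
Cover $J'$ by $O(h/\rho)$ overlapping intervals of length $2\rho$. The expected number of pairs in $J'$ at distance at most $\rho$ is then $O(n^2h\rho)$. Summing $n^2h\rho\,(n\rho)^{\gamma-2}$ over $\rho=12h2^{-k}$, $k\ge0$, gives $O((nh)^\gamma)$, since $\gamma>1$.

• *An upper bound for the other pairs.* Only pairs with $Y_i\in J$ and $Y_j\notin J'$ contribute. On $[0,1]\setminus J'$, put
$$\xi_1(x)=h\operatorname{sgn}(y-x)W_\gamma'(|y-x|),\qquad\xi_2(x)=h^2W_\gamma''(|y-x|),$$
and set both to zero elsewhere. By (11) and the mean value theorem,
$$\partial_e^2W_\gamma(|T_eY_i-Y_j|)=\xi_1(Y_j)\,h^{-1}\partial_e^2T_e(Y_i)+O(\xi_2(Y_j)).$$
So these pairs contribute at most a constant times $N(J)(|S(\xi_1)|+S(\xi_2))$.

Let $\Lambda=(nh)^{\gamma-2}$. Direct calculation gives
$$\mathrm{TV}(\xi_1)+\mathrm{TV}(\xi_2)\lesssim\Lambda,\qquad\mathbb ES(|\xi_1|)\lesssim\Lambda nh\ln(1/h),\qquad\mathbb ES(\xi_2)\lesssim\Lambda nh .$$
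Since $g_0$ is Lipschitz on $\mathbb R$, we also have
$$|\mathbb ES(\xi_1)|=nh\Big|\int_{6h}^1W_\gamma'(\ell)\big(g_0(y-\ell)-g_0(y+\ell)\big)d\ell\Big|\lesssim n^{\gamma-1}h\le\Lambda nh .$$
By Lemma 2.4 and $nh\ge\ln(1/h)$, both $S(\xi_1)$ and $S(\xi_2)$ have $L^2$ norm $O(\Lambda nh)$, and $N(J)$ has $L^2$ norm $O(nh)$. The Cauchy–Schwarz inequality bounds the expected contribution by $O((nh)^\gamma)$. $\square$

## 3 Proofs of the theorems

**Proof of (2)** First let $\xi\ge0$, and put $v=\mathrm{TV}(\xi)/2$ and $\Psi(\lambda)=\ln\mathbb Ee^{\lambda S(\xi)}$. Replacing $a$ by $ae^{\lambda\xi}$ gives another repulsive sample. So Lemma 2.4 yields $\Psi''\le v\Psi'$ on $\mathbb R$. Integrating twice from $0$,
$$\Psi(\lambda)\le\frac{\mathbb ES(\xi)}v\,(e^{v\lambda}-1)\qquad(\lambda\in\mathbb R).$$
The right side corresponds to $v$ times a Poisson variable. Chernoff's bound gives
$$\mathbb P\{|S(\xi)-\mathbb ES(\xi)|>\sqrt{2vt\,\mathbb ES(\xi)}+vt\}\le2e^{-t}.$$
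For general $\xi$, apply this to $\xi_+$ and $\xi_-$. Then use $\mathrm{TV}(\xi_+)+\mathrm{TV}(\xi_-)=\mathrm{TV}(\xi)$ and the Cauchy–Schwarz inequality. $\square$

**Proof of (3)** Let $\xi$ be supported in $[x_0,x_0+h]$. Put $\theta(u,v)=(\xi'(u)-\xi'(v))/h$ for $x_0\le u<v\le x_0+h$, and $\theta=0$ elsewhere. For $x$ in this interval,
$$\iint_{u<x\le v}\theta=\frac{\xi(x)(x_0+h-x)+(x-x_0)\xi(x)}h=\xi(x).$$
Hence $L(Y)=S(\xi)$ in Lemma 2.3. Since $|\theta|\le2/h^2$, we have $A_1\le1$ and $A_2\le2/K_h$. This gives (3). $\square$

**Proof of (4)** Extend $1/\omega$ to a function supported in $[-1,2]$ with the same regularity. Put $\xi=\psi(2^j\cdot-k)/\omega$, where $1\le2^j\lesssim n$. By (1), $\mathbb ES(\xi)=n2^{-j/2}d_{j,k}/\mu$ and $\mathbb ES(1/\omega)=n/\mu$. Therefore
$$2^{j/2}(\hat d_{j,k}-d_{j,k})=\frac{\hat\mu2^j}n\big(S(\xi)-\mathbb ES(\xi)\big)-\frac{\hat\mu\,2^{j/2}d_{j,k}}n\big(S(1/\omega)-\mathbb ES(1/\omega)\big).\tag{12}$$
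Here $\hat\mu\sim1$ and $2^{j/2}|d_{j,k}|\le H\|\psi\|_1$.

If $\gamma=1$, apply (2), using $\mathrm{TV}(\xi)\lesssim1$ and $\mathbb ES(|\xi|)\lesssim n2^{-j}$. If $\gamma>1$, apply (3) to a constant multiple of $\xi$, with $h\sim2^{-j}$ and $K_h\gtrsim(nh)^{\gamma-2}$. Treat $S(1/\omega)$ in the same way at scale $1$. In both cases,
$$\mathbb P\{2^{j/2}|\hat d_{j,k}-d_{j,k}|>C(\delta_j\sqrt t+\delta_j^2t)\}\le8e^{-t}\qquad(t\ge1),\tag{13}$$
with $C$ independent of $s,r,q$. The same bound holds for $\hat\alpha_{j,k}$, so $\mathbb E(2^{j/2}|\hat\alpha_{j,k}-\alpha_{j,k}|)^p\lesssim\delta_j^p$.

At each level, only a bounded number of basis functions are nonzero at $y$. With Lemma 1.2, this gives
$$\mathbb E|\hat f^{\rm lin}(y)-f(y)|^p\lesssim\delta_{j_0}^p+2^{-j_0\nu p}.$$
The choice of $j_0$ yields (4). $\square$

**Proof of (5)** Let $\Omega$ be the event that $|\hat d_{j,k}-d_{j,k}|\le t_j/2$ whenever $j\le j_1$ and $\psi_{j,k}(y)\ne0$. For these levels $\delta_j\sqrt{\ln n}\lesssim1$. So (13), with $t=(2p+1)\ln n$, gives $\mathbb P(\Omega^c)\lesssim n^{-2p}$ for large $\kappa$. Since $|\hat f^{\rm non}(y)|\lesssim n$, the event $\Omega^c$ contributes $O(n^{-p})$ to the risk.

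On $\Omega$,
$$|\hat d_{j,k}I_{\{|\hat d_{j,k}|\ge t_j\}}-d_{j,k}|\le\tfrac32\min(|d_{j,k}|,t_j).$$
By Lemma 1.2, the total error from the wavelet levels is then at most a constant times
$$\sum_{j\le j_1}\min\big(2^{-j\nu},\delta_j\sqrt{\ln n}\big)+2^{-j_1\nu}\lesssim\Big(\frac{\ln n}{n^\gamma}\Big)^{\frac\nu{2\nu+\gamma}}.$$
Here we split the sum where $2^{j(2\nu+\gamma)}\sim n^\gamma/\ln n$. The scaling coefficients contribute $O(n^{-\gamma p/2})$ to the risk, which is of smaller order. $\square$

**Proof of (6) and (7)** Let $K=1$ for (6) and $K=\ln n$ for (7). Put
$$h=(K/n^\gamma)^{1/(2\nu+\gamma)},\qquad\varepsilon=c_1h^\nu .$$
For small $c_1>0$ and large $n$, Lemma 1.2 gives $f_\varepsilon\in\mathcal F$, and $|f_\varepsilon(y)-f_0(y)|\ge\varepsilon/2$. Since $nh$ grows like a power of $n$, Lemma 2.6 gives $\mathcal K(P_\varepsilon\|P_0)\le Cc_1^2K$.

Let $\mathcal A=\{|\hat f_n(y)-f_0(y)|\ge\varepsilon/4\}$. On $\mathcal A^c$ we have $|\hat f_n(y)-f_\varepsilon(y)|\ge\varepsilon/4$. If $K=1$, Pinsker's inequality gives $P_0(\mathcal A)+P_\varepsilon(\mathcal A^c)\ge1/2$ for small $c_1$. This proves (6).

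For (7) we follow Lepski's two-point argument [20]. By Markov's inequality, $P_0(\mathcal A)\le n^{-b'}$ for large $n$, where $b'>0$ does not depend on $c_1$. The entropy inequality gives
$$P_\varepsilon(\mathcal A)\le\frac{\mathcal K(P_\varepsilon\|P_0)+\ln2}{\ln(1/P_0(\mathcal A))}\le\frac12$$
for small $c_1$ and large $n$. So the risk under $P_\varepsilon$ is at least $\frac12(\varepsilon/4)^p$. $\square$

**Proof of (8)** Put $\delta=n^{-A-1}$, and let $M\lesssim\ln n$ be the least integer with $(2^M-1)\delta\ge2$. For $x\in\delta\mathbb Z\cap[-\delta,1+\delta]$, define
$$I_k=[x+(2^k-1)\delta,\ x+(2^{k+1}-1)\delta),\qquad\theta(u,v)=\sum_{k=0}^{M-1}\frac{I_{\{u\in I_k,\,v\in I_{k+1}\}}}{|I_k||I_{k+1}|}.$$
The sum defining $L$ in Lemma 2.3 telescopes. It gives $L(Y)=n-\bar N(x)$, where $\bar N(x)$ is the average of $N$ over $[x,x+\delta)$. Moreover, $A_1=M$ and $A_2\le9M/(2\beta)$.

Take $t$ to be a large multiple of $\ln n$ and use a union bound. With probability at least $1-n^{-B}$, we have $|\bar N(x)-\mathbb E\bar N(x)|\lesssim\ln n$ at all these grid points. For $x'\in[x,x+\delta]$, we have $\bar N(x-\delta)\le N(x')\le\bar N(x+\delta)$. The means of these three variables differ by at most $3\delta n^{A+1}=3$. This proves (8). $\square$

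**Proof of (9)** We show that each point nearly maximizes the field created by the others, and then use the maximum principle. This adapts the approach of Blatt [4] and Totik [27] to Fekete points. For Coulomb gases, related arguments appear in [1, 26].

Put $U(z)=\int\ln|z-x|\,dm_V(x)$. By [23, Chap. I], $U$ is continuous on $\mathbb C$, and $U-V\le c_V$ on $[0,1]$ for some constant $c_V$, with equality on $\operatorname{supp}m_V$. Let $\vartheta\in(0,1]$ be a Hölder exponent of $V$, and put $\rho=n^{-1/\vartheta}$. Define
$$\Phi(z)=\sum_j\ln|z-Y_j|-nU(z),\qquad R_i(x)=\sum_{j\ne i}\ln|x-Y_j|-nV(x).$$

• *The conditional law of one point.* Given the other points, $Y_i$ has density proportional to $e^{\beta R_i}$ on $[0,1]$. Take a subinterval of length $\rho$ containing a maximizer of $R_i$. On it, $nV$ oscillates by $O(1)$. By Markov's inequality for polynomials, $\prod_{j\ne i}|x-Y_j|$ is at least half its maximum over this subinterval on a set of length $\rho/(4n^2)$. Hence the conditional density is at most
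$$Cn^{2+1/\vartheta}e^{\beta(R_i-\max R_i)}.$$
In particular, part (i) applies. Also, for a large constant $C_1$ and $\eta=n^{-C_1}\le\rho/n^2$, with probability at least $1-n^{-B}$,
$$R_i(Y_i)\ge\max R_i-C_1\ln n,\qquad|Y_i-Y_j|\ge2n\eta\qquad\text{for all }i\ne j.\tag{14}$$
The rest of the argument is deterministic on this event.

• *An upper bound for $|\Phi|$.* Let $M=\max_{\operatorname{supp}m_V}\Phi$. Outside this support, $\Phi$ is subharmonic on the Riemann sphere, with $\Phi(\infty)=0$. So $\Phi\le M$ everywhere, and $M\ge0$. Since $\ln|x-Y_i|\le0$ on $[0,1]$, we also have $\max R_i\ge M+nc_V$.

Consider the disc of radius $\rho$ about $Y_i$, slit along a radius contained in $[0,1]$. The subharmonic function $U-c_V-V(Y_i)$ is at most $C/n$ on the slit and at most $C$ on the circle. The square-root map shows that the circle has harmonic measure $O(\sqrt{|z-Y_i|/\rho})$ at $z$. Thus
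$$nU(z)\le nc_V+nV(Y_i)+C\qquad(|z-Y_i|\le\eta).$$
For such $z$, (14) now gives
$$\Phi(z)\ge\ln|z-Y_i|+R_i(Y_i)-nc_V-C\ge M+\ln|z-Y_i|-C\ln n .$$
Away from the points $Y_i$, the function $\Phi$ is superharmonic. So $\Phi\ge M-C\ln n$ outside the discs of radius $\eta$. Evaluating at infinity gives $M\le C\ln n$. Altogether,
$$|\Phi(z)|\le C\ln n+\sum_i\ln_+\frac\eta{|z-Y_i|}.\tag{15}$$

• *Linear statistics.* Let $h\ge n\eta$, which includes every $h\ge1/n$. For $\xi$ as in the theorem, put $\tilde\xi(z)=\xi(\operatorname{Re}z)\chi(\operatorname{Im}z/h)$, with $\chi$ as in Section 2. Green's formula gives
$$S(\xi)-n\int\xi\,dm_V=\frac1{2\pi}\int_{\mathbb C}\Phi\,\Delta\tilde\xi .$$
The function $\Delta\tilde\xi$ is $O(h^{-2})$ and is supported in a set of area $2h^2$. By (15), the right side is $O(\ln n+n\eta^2h^{-2})=O(\ln n)$.

• *The counting function.* Fix a smooth nonincreasing $\Theta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $x\in[0,1]$, put $\xi^+=\Theta((\cdot-x)/(n\eta))$ and $\xi^-=\xi^+(\cdot+n\eta)$. Then $\xi^-\le I_{(-\infty,x]}\le\xi^+$, and (14) gives $S(\xi^+)-S(\xi^-)\le1$. By telescoping over dyadic dilations of $\Theta$, each of $\xi^\pm$ agrees on $[0,1]$ with a sum of $O(\ln n)$ bounded multiples of the test functions just treated. This gives the second bound in (9). $\square$

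**Proof of Theorem 4(iii)** Extend $1/\omega$ to a compactly supported $C^2$ function. Identity (12) for $\hat\alpha_{j_0,k}$ remains true when each mean $\mathbb ES(\xi)$ is replaced by $n\int\xi\,dm_V$. On the event in (9), it gives
$$|\hat f^{\rm lin}(y)-f(y)|\lesssim\frac{2^{j_0}\ln n}n+2^{-j_0\nu}\lesssim\Big(\frac{\ln n}n\Big)^{\frac\nu{\nu+1}}.$$
Off this event the error is $O(n)$. Taking $B=2p$ completes the proof. $\square$
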